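\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{openquestion}[theorem]{Open Question}
\newtheorem{example}[theorem]{Example}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bc}{\mathbf{c}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\drift}{drift}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1:} {\it #2}\par\medskip\noindent\ignorespaces}

\begin{document}

\title{How close finite recurrent networks come to continuous attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recurrent network can store an analog value by holding its state on a curve along which it barely moves.
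We study how small the remaining drift can be for $N$ tanh neurons with bounded weights, and show that the answer is doubly exponential.
For every choice of weights, the drift on a curve of unit diameter is at least $\exp(-2^{O(N^5)})$, and the same holds for GRUs and LSTMs.
Conversely, an explicit network with two time constants has an attracting curve with drift $\exp(-2^{\Omega(N)})$.
With a single time constant we reach $\exp(-2^{\Omega(\sqrt N)})$, using the arithmetic-geometric mean.
The classical rank-one design cannot go below $\exp(-N^{O(1)})$.
\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

When a recurrent neural network is trained to accumulate evidence or to remember a number, it often develops a curve of nearly stationary states, and encodes the number as a position on that curve \cite{mante,mahes}.
A standard model for such a network is
\begin{align}
\label{eq:network}
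\tau_i\dot x_i=F_i(x),
\qquad
F(x)\coloneqq -x+W\tanh x+b,
\qquad x\in\bR^N.
\end{align}
To hold a continuum of states, the nonlinear feedback has to cancel the linear leak $-x$ along a whole curve.
Whatever is left uncancelled makes the stored value drift.

In this paper, we determine how accurate this cancellation can be, in the following sense.
With bounded weights, the smallest possible drift is $\exp(-2^{N^{\Theta(1)}})$.

\subsection{Continuous attractors}

A \emph{continuous attractor} is an attracting manifold of equilibria.
Line and ring attractors are the basic models of analog memory, both in neuroscience \cite{seung96} and in the analysis of trained networks.
The smooth networks that are actually built or trained only approximate them.
S\'agodi--Mart\'in-S\'anchez--Sok\'o\l--Park \cite{sagodi} propose the uniform norm of the vector field on the slow manifold as the measure of this approximation, and show that it bounds the rate at which memory error accumulates.
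We call this norm the \emph{drift}.

\medskip

\noindent
{\bf Question.}
How small can the drift be in a network of $N$ smooth saturating neurons with bounded weights?

\medskip

\noindent
The bound on the weights is needed, because $K\tanh(x/K)\to x$ as $K\to\infty$.

\subsection{Prior work}

The classical construction, due to Seung--Lee--Reis--Tank \cite{seung00}, takes $W$ of rank one and fits a sum of $N$ response curves to the identity function.
The drift is then the error of a shallow approximation.
Approximation theory provides exponentially small errors for analytic targets, if the weights may grow \cite{mhaskar}.

In \cite{noorman}, Noorman--Hulse--Jayaraman--Romani--Hermundstad showed that a handful of threshold-linear neurons can form an exact ring attractor.
Their construction depends on the activation being exactly linear on a half-line.

For smooth units, Jordan--Sok\'o\l--Park \cite{jordan} asked whether a two-dimensional GRU can have infinitely many fixed points.
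They found only ``pseudo-line attractors'', on which the flow is slow but nonzero.
The experiments in \cite{sagodi} find slow manifolds of the same kind in trained tanh networks, GRUs and LSTMs.
We know of no earlier lower bound on the drift that holds for all weights, and of no construction with bounded weights and smooth saturating units that goes below $\exp(-N^{O(1)})$.

Several of our tools come from elsewhere.
Ax's transcendence theorem \cite{ax} was recently used to prove that a Gaussian mixture has finitely many modes; see Wang \cite{wang}, Am\'endola--Rodriguez \cite{ar} and Okuno \cite{okuno}.
An argument of that type shows that the drift is nonzero, but it gives no rate.
To obtain a rate we use minors of a truncated multiplication map, an idea taken from the multiplicity operators of Binyamini--Novikov \cite{bn}.
Feedback that balances two pathways with different time constants appears in the memory model of Lim--Goldman \cite{lim}.
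The computation of logarithms by the arithmetic-geometric mean is classical \cite{brent,borwein}, and we use the theta-function form of Sasaki--Kanada \cite{sasaki}.

\section{Results}
\label{s:results}

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.
In \S\ref{s:lower} we prove a lower bound that makes no stability or genericity assumption.

\medskip

\noindent
{\bf Theorem \ref{thm:lower}(a).}
{\it
Let $B\geq2$ and $0<r\leq1$.
In a tanh network with $N$ neurons and weights bounded by $B$, every connected set of diameter at least $r$ has drift at least $(r/B)^{2^{CN^5}}$.
}

\medskip

\noindent
Part (b) of the theorem is the analogous bound for GRUs and LSTMs.

We then show that doubly exponentially small drift occurs, and that it occurs on curves which attract nearby states.
A \emph{$(\delta,L)$-line attractor} is a curve with drift at most $\delta$ whose length, basin width and rate of attraction are all at least $1/L$; see Definition \ref{def:attractor}.
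In \S\ref{s:two} and \S\ref{s:one} we prove the following.

\medskip

\noindent
{\bf Theorem \ref{thm:two}.}
{\it
There is an absolute constant $L_0$ such that for all large $k$, an explicit tanh network with $3k-2$ neurons, time constants in $\{1,2\}$, zero biases and weights in $\{0,\frac18,1,-8,16\}$ has a $(2^{-3^k},L_0)$-line attractor.
}

\medskip

\noindent
{\bf Theorem \ref{thm:one}.}
{\it
For all large $k$, some tanh network with at most $Ck^2$ neurons, all time constants equal to $1$ and weights bounded by $C$ has an $(\exp(-2^{k-2}),k^C)$-line attractor.
}

\medskip

Let $\delta_N$ be the infimum of those $\delta$ for which a tanh network with at most $N$ neurons and weights bounded by $16$ has a $(\delta,L_0)$-line attractor.
The first two theorems give, for large $N$,
\begin{align}
\label{eq:answer}
cN\;\leq\;\log\log(1/\delta_N)\;\leq\;CN^5.
\end{align}
We do not determine the power of $N$ in \eqref{eq:answer}.

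Finally, in the appendix we prove that the drift is at least $(r/(NB))^{CN^3B}$ when $W$ has rank one.
So no tuning of the classical design can approach the two constructions above.

\section{Basics}
\label{s:basics}

We write $|\cdot|$ for the maximum norm and for the associated operator norm, and $\|\cdot\|$ for the Euclidean norm.
Scalar functions act on vectors coordinatewise.

\subsection{Background}

The lower bound uses three published theorems.

\begin{theorem}[Ax, \cite{ax}]
\label{thm:ax}
Let $m\geq1$, and let $h_1,\ldots,h_m\in t\,\bC[[t]]$ be linearly independent over $\bQ$.
Then $\bC(h_1,\ldots,h_m,e^{h_1},\ldots,e^{h_m})$ has transcendence degree at least $m+1$ over $\bC$.
\end{theorem}

Holomorphic functions $f_1,\ldots,f_n$ near $0\in\bC^n$ form a \emph{Pfaffian chain of degree $\alpha$} if each $\partial f_i/\partial h_j$ is a polynomial of degree at most $\alpha$ in $h,f_1,\ldots,f_i$.
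The \emph{multiplicity} of an isolated zero at $0$ of a holomorphic map $G=(G_1,\ldots,G_n)$ is $\dim_\bC\bC\{h\}/(G_1,\ldots,G_n)$.

\begin{theorem}[Special case of Gabrielov's bound, \cite{gabrielov}]
\label{thm:gabrielov}
Let $f_1,\ldots,f_n$ be a Pfaffian chain of degree $\alpha$, and let $G_1,\ldots,G_n$ be polynomials of degree at most $\beta$ in $h,f_1,\ldots,f_n$.
An isolated zero of $G$ has multiplicity at most $2^{n(n-1)/2}\beta^n(n\alpha+n\beta-n+1)^n$.
\end{theorem}

\begin{theorem}[Jeronimo--Perrucci, \cite{jp}]
\label{thm:jp}
Let $d\geq2$.
Let $\Delta\in\bZ[X_1,\ldots,X_\nu]$ have degree at most $d$ and coefficients of at most $\tau$ bits.
If $\Delta$ is positive on the simplex $\{X_i\geq0,\ \sum X_i\leq1\}$, then its minimum there is at least $2^{-(\tau+1)d^{\nu+1}}d^{-(\nu+1)d^{\nu+1}}$.
\end{theorem}

\subsection{Notation}

\subsubsection{Tanh networks}

A {\bf tanh network} is a system \eqref{eq:network} with time constants $\tau_i\in[1,2]$.
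Its {\bf weights} are the entries of $W$, and its vector field $V$ has coordinates $F_i/\tau_i$.
For a set of states $\Gamma$ we put
\begin{align}
\drift(\Gamma)\coloneqq\sup_{x\in\Gamma}|F(x)|,
\end{align}
which is within a factor of two of the largest speed on $\Gamma$.

\subsubsection{Gated cells}

Let $\sigma(a)=1/(1+e^{-a})$, and absorb any constant input into the biases.
A {\bf GRU} has states $h\in[-1,1]^N$ and update
\begin{align}
h^+=\mathsf z\odot h+(1-\mathsf z)\odot\mathsf g,
\qquad
\mathsf g=\tanh\bigl(U_{\mathsf g}(\mathsf r\odot h)+b_{\mathsf g}\bigr).
\end{align}
An {\bf LSTM} has states $(h,\mathsf c)\in[-1,1]^N\times\bR^N$ and update
\begin{align}
\mathsf c^+=\mathsf f\odot\mathsf c+\mathsf i\odot\mathsf g,
\qquad
h^+=\mathsf o\odot\tanh\mathsf c^+,
\qquad
\mathsf g=\tanh(U_{\mathsf g}h+b_{\mathsf g}).
\end{align}
Each gate $\mathsf r,\mathsf z,\mathsf i,\mathsf f,\mathsf o$ has the form $\sigma(Uh+b)$, with its own $U$ and $b$.
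For these cells, $\drift(\Gamma)$ is the supremum over $\Gamma$ of the distance that a state moves in one update.

\subsection{Line attractors}

A slow curve need not be a useful memory, as the next example suggests.

\begin{example}
\label{ex:triangular}
Let $b=0$, and let $W_{ij}$ be $1$ for $j\geq i$ and $0$ otherwise.
Put $x_1=s$ and $x_{j+1}=x_j-\tanh x_j$.
The sum defining $F_i$ telescopes, so
\begin{align}
|F_i(x_1,\ldots,x_N)|=|x_{N+1}|\leq|s|^{3^N}.
\end{align}
Thus the exponent of $r$ in Theorem \ref{thm:lower} must be at least $3^N$.
However, the Jacobian at the origin is nilpotent, so the linearized dynamics there have no restoring force toward the curve.
\null\hfill$\triangle$
\end{example}

We therefore ask our constructions for more than slowness.

\begin{definition}
\label{def:attractor}
A \emph{$(\delta,L)$-line attractor} of a tanh network is a smooth curve $\gamma\colon[-r,r]\to\bR^N$, with image $\Gamma$, that has the following properties.
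\begin{itemize}
\item
We have $r\geq1/L$, the first coordinate of $\gamma(s)$ is $s$, and $\drift(\Gamma)\leq\delta$.

\smallskip

\item
If $|s_0|\leq r/2$ and a trajectory starts at distance $\epsilon\leq1/L$ from $\gamma(s_0)$, then for $0\leq t\leq1/(L\delta)$,
\begin{align}
\label{eq:attraction}
\dist(x(t),\Gamma)\leq L\bigl(\epsilon e^{-t/L}+\delta\bigr),
\qquad
|x(t)-\gamma(s_0)|\leq L(\epsilon+\delta+\delta t).
\end{align}
\end{itemize}
\end{definition}

The following lemma reduces attraction to a statement about one Jacobian.

\begin{lemma}
\label{lem:attraction}
Let $\Lambda\geq2$, and consider a tanh network with $|W|\leq\Lambda$.
Let $\gamma\colon[-1/\Lambda,1/\Lambda]\to\bR^N$ be smooth, with $\gamma_1(s)=s$, $|\gamma'|,|\gamma''|\leq\Lambda$ and $|F\circ\gamma|\leq\delta$.
Put $J=DV(\gamma(0))$.
Suppose that $J\gamma'(0)=0$, and that every solution of $\dot z=Jz$ tends to a multiple $z(\infty)$ of $\gamma'(0)$, with
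\begin{align}
\label{eq:linear_decay}
|z(t)-z(\infty)|\leq\Lambda e^{-t/\Lambda}|z(0)|.
\end{align}
Then for $L=\Lambda^C$, provided $\delta\leq1/L$, a restriction of $\gamma$ is a $(\delta,L)$-line attractor.
\end{lemma}

\begin{proof}
Define a linear functional $\ell$ by $z(\infty)=\ell(z(0))\gamma'(0)$.
Then $\ell J=0$, $\ell(\gamma'(0))=1$ and $|\ell(z)|\leq(\Lambda+1)|z|$.
After increasing $\Lambda$ by one, we may assume that $|\ell|\leq\Lambda$.
Put $r=1/(12\Lambda^6)$.
For $|s|\leq r$ we have $\ell(\gamma'(s))\geq1/2$.
So we may write $x=\gamma(s)+z$ with $z\in\ker\ell$, by solving $\ell(\gamma(s))=\ell(x)$.
For an initial condition as in Definition \ref{def:attractor}, this gives $|s(0)-s_0|\leq2\Lambda\epsilon$ and $|z(0)|\leq3\Lambda^2\epsilon$.

Since $|\tanh''|\leq1$, the map $DV$ is $\Lambda$-Lipschitz.
As long as $|s|,|z|\leq r$, we therefore have
\begin{align}
\gamma'(s)\dot s+\dot z=Jz+E,
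\qquad
|E|\leq\delta+2\Lambda^2r|z|.
\end{align}
Applying $\ell$ gives $|\dot s|\leq2\Lambda|E|$.
Hence $\dot z-Jz$, which lies in $\ker\ell$, has norm at most $3\Lambda^2|E|$.
By variation of constants, $|z|\leq\psi$, where $\psi(0)=\Lambda|z(0)|$ and
\begin{align}
\dot\psi=-\psi/\Lambda+3\Lambda^3\bigl(\delta+2\Lambda^2r|z|\bigr)
\leq-\psi/(2\Lambda)+3\Lambda^3\delta.
\end{align}
Integrating this inequality, and then the bound on $\dot s$, we obtain
\begin{align}
|z(t)|\leq\Lambda e^{-t/(2\Lambda)}|z(0)|+6\Lambda^4\delta,
\qquad
|s(t)-s(0)|\leq|z(0)|+4\Lambda\delta t.
\end{align}
If $L$ is a large enough power of $\Lambda$, these bounds keep $|s|$ and $|z|$ strictly below $r$ until time $1/(L\delta)$, and they imply \eqref{eq:attraction}.
\end{proof}

\section{The lower bound}
\label{s:lower}

In this section, we prove the following.

\begin{theorem}
\label{thm:lower}
Let $B\geq2$ and $0<r\leq1$, and let $\Gamma$ be a connected set of states of diameter at least $r$.
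\begin{itemize}
\item[(a)]
In a tanh network with $N$ neurons, weights bounded by $B$ and arbitrary biases, we have $\drift(\Gamma)\geq(r/B)^{2^{CN^5}}$.

\smallskip

\item[(b)]
In a GRU or LSTM of width $N$ with weights and biases bounded by $B$, we have $\drift(\Gamma)\geq(re^{-B})^{2^{CN^5}}$.
\end{itemize}
\end{theorem}

\subsection{A local normal form}

For $u\in\bR$, define
\begin{align}
\label{eq:zeta}
\zeta_u(h)\coloneqq\frac{\tanh h}{1+u\tanh h},
\qquad\text{so that}\qquad
\zeta_u'=(1-u\zeta_u)^2-\zeta_u^2,
\quad
\zeta_u(0)=0.
\end{align}
These functions describe the increments of the activations:
\begin{align}
\label{eq:increments}
\tanh(x+h)-\tanh x=(1-\tanh^2x)\,\zeta_{\tanh x}(h),
\qquad
e^{2(x+h)}-e^{2x}=2e^{2x}\zeta_{-1}(h).
\end{align}
All three architectures will be reduced to the next proposition.

\begin{proposition}
\label{prop:local}
Let $u\in[-1,1]^n$, and let $H\geq2$ be an integer.
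Let $P\colon\bR^n\to\bR^n$ be a polynomial map of degree at most $3$ with $P(0)=0$.
Suppose that $P$ has at most $n^2$ nonzero coefficients, each bounded by $H$, and put
\begin{align}
G(h)\coloneqq h-P\bigl(\zeta_{u_1}(h_1),\ldots,\zeta_{u_n}(h_n)\bigr).
\end{align}
If $0<r\leq1$ and a connected set $X\subset\bR^n$ contains $0$ and a point of norm at least $r$, then
\begin{align}
\sup_X|G|\geq(r/H)^{2^{Cn^5}}.
\end{align}
\end{proposition}

The point of the proof is that the linear term $h$ rules out curves of zeros for \emph{every} value of the parameters.
This fact is visible in a finite jet of $G$, and that jet is polynomial in the parameters, with rational coefficients.

\begin{proof}
Fix the positions of the nonzero coefficients of $P$.
Let $\theta\in\bR^\nu$, with $\nu\leq n^2+n$, list these coefficients and the $u_i$.
Until the end of Step 2 we let $\theta$ range over all of $\bR^\nu$.
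Put
\begin{align}
\mu\coloneqq2^{n(n-1)/2}\,3^n(4n+1)^n\leq2^{Cn^2},
\qquad
K\coloneqq\binom{n+\mu}{n}\leq2^{Cn^3}.
\end{align}

\step{1}{For every $\theta$, the origin is an isolated complex zero of $G$, of multiplicity at most $\mu$.}
If it is not isolated, there is a nonzero holomorphic germ $h(t)$ with $h(0)=0$ and $G(h(t))=0$.
After reordering, let $h_1,\ldots,h_m$ be a basis of the $\bQ$-span of its coordinates.
Every $e^{2h_j}$ is algebraic over $\bC(e^{h_1},\ldots,e^{h_m})$, and hence so is every $\zeta_{u_j}(h_j)$.
The equation $G=0$ then shows that every $h_j$ is algebraic over this field, which has transcendence degree at most $m$.
This contradicts Theorem \ref{thm:ax}.
By \eqref{eq:zeta}, Theorem \ref{thm:gabrielov} applies with $\alpha=2$ and $\beta=3$, and it bounds the multiplicity by $\mu$.

Let $M=M(\theta)$ be the $K\times nK$ matrix, in monomial bases, of the following linear map.
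It sends polynomials $q_1,\ldots,q_n$ of degree at most $\mu$ to the degree-$\mu$ Taylor polynomial of $\sum q_iG_i$.
Over $\bC$, its cokernel is a quotient of $\bC\{h\}/(G_1,\ldots,G_n)$.
So $M(\theta)$ has rank at least $K-\mu$ for every $\theta$.
Let $s_1\geq\cdots\geq s_K$ be its singular values.

\step{2}{If $|\theta|\leq H$, then $s_{K-\mu}\geq s_*\coloneqq H^{-2^{Cn^5}}$.}
We compute derivatives of $G$ using the differential equation \eqref{eq:zeta}.
Consider a polynomial in $\theta$ and the $\zeta$'s, of degree $j$ in the $\zeta$'s.
One differentiation raises $j$ by at most one, raises the degree in $\theta$ by at most two, and multiplies the sum of the absolute coefficients by at most $5j$.
Also, $\alpha!$ divides $\mu!$ for every multi-index $\alpha$ of total degree at most $\mu$.
Hence the entries of $\mu!M$ are integer polynomials in $\theta$, of degree at most $C\mu$, whose absolute coefficients sum to at most $\mu^{C\mu}$.

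Let $\Delta(\theta)$ be the sum of the squares of the minors of order $K-\mu$ of $\mu!M$.
There are at most $2^{(n+1)K}$ such minors.
By Step 1, $\Delta$ is positive on $\bR^\nu$.
Substitute $\theta_i=H(2\nu X_i-1)$, so that the image of the standard simplex contains the cube $|\theta|\leq H$.
We obtain an integer polynomial of degree at most $2^{Cn^3}$, with coefficients of at most $2^{Cn^3}\log H$ bits.
Theorem \ref{thm:jp} gives $\Delta\geq H^{-2^{Cn^5}}$ on the cube.

On the other hand, every minor of $M$ of order $K-\mu$ has absolute value at most $s_1^{K-\mu-1}s_{K-\mu}$, and $s_1\leq nK(\mu H)^{C\mu}$ on the cube.
The claim follows.

\step{3}{We prove the proposition.}
Let $\delta=\sup_X|G|$ and $0<\rho\leq\min(r,1/8)$.
Since $X$ is connected, it contains points $p_0,\ldots,p_\mu$ with $|p_j|=j\rho/\mu$.
Let $e_j\in\bR^K$ list the values at $p_j$ of all monomials of degree at most $\mu$.

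Each entry of $M^Te_j$ is the value at $p_j$ of the degree-$\mu$ Taylor polynomial of some $h^\alpha G_i$.
On the complex polydisc $|h|\leq1/4$ we have $|\zeta_{u_i}(h_i)|\leq1$, and so $|h^\alpha G_i|\leq2n^2H$.
Cauchy's estimates on the complex line through $p_j$ bound the Taylor remainder, and give
\begin{align}
\label{eq:almost_kernel}
\|M^Te_j\|\leq\sqrt{nK}\,\bigl(\delta+4n^2H(4\rho)^{\mu+1}\bigr).
\end{align}

For $l\neq j$, the points $p_j$ and $p_l$ differ by at least $\rho/\mu$ in some coordinate $i=i(j,l)$.
The polynomial
\begin{align}
\prod_{l\neq j}\frac{h_{i(j,l)}-(p_l)_{i(j,l)}}{(p_j-p_l)_{i(j,l)}}
\end{align}
has degree $\mu$, equals $1$ at $p_j$, and vanishes at the other points.
Its absolute coefficients sum to at most $(2\mu/\rho)^\mu$.
Pairing it with $v=\sum_l a_le_l$ gives $|a_j|\leq(2\mu/\rho)^\mu\|v\|$.
In particular, the $e_j$ span a space of dimension $\mu+1$.
The min-max principle on this space, together with \eqref{eq:almost_kernel}, yields
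\begin{align}
s_*\leq s_{K-\mu}\leq\Xi\,(\delta\rho^{-\mu}+\rho),
\qquad
\Xi\coloneqq H\mu^{C\mu}.
\end{align}
Take $\rho=\min\bigl(r,1/8,s_*/(2\Xi)\bigr)$.
Then $\delta\geq\rho^\mu s_*/(2\Xi)\geq\rho^{\mu+1}$, which implies the stated bound.
\end{proof}

\subsection{The three architectures}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\delta=\drift(\Gamma)$.
For (a), fix $x^\circ\in\Gamma$ and put $G(h)=F(x^\circ)-F(x^\circ+h)$.
By \eqref{eq:increments}, $G$ has the form in Proposition \ref{prop:local}, with $n=N$, $P$ linear and $H=\lceil B\rceil$.
The set $\Gamma-x^\circ$ contains a point of norm at least $r/3$, and $|G|\leq2\delta$ on it.
This proves (a).

For (b), put $\delta'=2e^{(N+1)B}\delta$.
We may assume that $\delta'\leq r/10$, since otherwise the bound holds.
In a GRU, we have $|h-\mathsf g|\leq\delta'$ on $\Gamma$.
Let $x\in\bR^{2N}$ consist of the preactivations of $\mathsf g$ and one half of the preactivations of $\mathsf r$.
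In an LSTM, we have
\begin{align}
|h-\mathsf o\odot\tanh\mathsf c|\leq\delta',
\qquad
\bigl|\mathsf c-\mathsf i\odot\mathsf g\odot(1-\mathsf f)^{-1}\bigr|\leq\delta'
\end{align}
on $\Gamma$.
Let $x\in\bR^{5N}$ consist of $\mathsf c$, the preactivations of $\mathsf g$, and one half of the preactivations of $\mathsf i,\mathsf f,\mathsf o$.
In both cases the state is within $\delta'$ of a $2$-Lipschitz function of $x$.
So $x$ ranges over a connected set of diameter at least $2r/5$.

Substitute these approximations for $h$ and $\mathsf c$ into the definition of $x$, and use the identities $\sigma(2a)=(1+\tanh a)/2$ and $(1-\sigma(2a))^{-1}=1+e^{2a}$.
We find that
\begin{align}
|x-P_0(\varphi_1(x_1),\ldots,\varphi_n(x_n))|\leq NB\delta',
\end{align}
where $P_0$ is a polynomial map of degree at most $3$.
Here $\varphi_i(a)=e^{2a}$ for the forget gates, and $\varphi_i=\tanh$ otherwise.
Subtract the value of $x-P_0(\varphi(x))$ at one point $x^\circ$, and expand using \eqref{eq:increments}.
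The result has the form $G(x-x^\circ)$, with $H\leq e^{CNB}$.
The map $P$ has at most $4N^2$ nonzero coefficients for the GRU, and at most $12N^2+7N$ for the LSTM.
Both numbers are at most $n^2$, so Proposition \ref{prop:local} applies with $r/6$ in place of $r$, and proves (b).
\end{proof}

\section{Two time constants}
\label{s:two}

Having bounded the drift from below, we turn to constructions.
A neuron with $\dot y=-y+\tanh y$ is an integrator with a cubic defect.
We let a second such neuron supply the missing term $y-\tanh y$.
That neuron operates in a cubically smaller range, a third neuron corrects it in turn, and so on.

\begin{theorem}
\label{thm:two}
There is an absolute constant $L_0$ such that for all large $k$, the network \eqref{eq:two} below has a $(2^{-3^k},L_0)$-line attractor.
It has $3k-2$ neurons, time constants in $\{1,2\}$, zero biases and weights in $\{0,\frac18,1,-8,16\}$.
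\end{theorem}

The neurons are $y_1,\ldots,y_k$, together with $v_j,w_j$ for $1\leq j<k$.
With the conventions $y_{k+1}=0$ and $R_0=0$, put
\begin{align}
S_j\coloneqq\tanh y_j+\tfrac18\tanh y_{j+1},
\qquad
R_j\coloneqq2\tanh v_j-\tanh y_j-\tanh w_j.
\end{align}
The network is
\begin{align}
\label{eq:two}
\dot y_j=-y_j+S_j+8R_{j-1},
\qquad
2\dot v_j=-v_j+S_j+8R_{j-1},
\qquad
2\dot w_j=-w_j+S_j.
\end{align}
The signal $R_j$ measures the difference between $y_j$ and its estimate $S_j$.
The slower twin $v_j$ is included so that, to first order, a change in $y_j$ does not excite $R_j$.
This avoids the degeneracy of Example \ref{ex:triangular}.

\begin{proof}[Proof of Theorem \ref{thm:two}]
Each neuron has at most five inputs, so $|W|\leq C$.
We check the other hypotheses of Lemma \ref{lem:attraction}, with $\Lambda$ independent of $k$.

\step{1}{We construct the slow curve.}
Let $\phi(y)=\artanh(8(y-\tanh y))$.
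This is holomorphic near $0$ and vanishes to third order.
So there is an absolute constant $r_0\leq1/4$ such that $|\phi(y)|\leq r_0(|y|/r_0)^3$ for complex $|y|\leq r_0$.
Define $\gamma(s)$ by
\begin{align}
y_1=s,
\qquad
y_{j+1}=\phi(y_j),
\qquad
v_j=w_j=y_j
\qquad(1\leq j<k).
\end{align}
Then $|y_j|\leq r_0(|s|/r_0)^{3^{j-1}}$ for complex $|s|\leq r_0$.
By Cauchy's estimates, $|\gamma'|,|\gamma''|\leq C$ for $|s|\leq r_0/2$.

On this curve, $R_j=0$ and $S_j=y_j$ for all $j<k$.
The only nonzero coordinate of $F$ is therefore $\tanh y_k-y_k$.
For real $|s|\leq r_0/2$, its absolute value is at most $|y_k|^3\leq2^{-3^k}$.
It also vanishes to at least third order at $s=0$, so $J\gamma'(0)=0$.

\step{2}{The linearization at the origin satisfies \eqref{eq:linear_decay}.}
Use the coordinates $y_j$, $d_j=v_j-y_j$ and $e_j=8(2v_j-y_j-w_j)$, with $e_0=0$.
This change of coordinates and its inverse have norm at most $C$.
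The linearization of \eqref{eq:two} becomes
\begin{align}
\label{eq:two_linear}
\dot y_j=e_{j-1}+\tfrac18y_{j+1},
\qquad
\dot e_j=-\tfrac12e_j-\tfrac12y_{j+1},
\qquad
\dot d_j=-\tfrac12d_j-\tfrac12\dot y_j.
\end{align}
The pairs $(e_j,y_{j+1})$, for $1\leq j<k$, form a closed system.
Give each pair $(e,y)$ the norm whose square is
\begin{align}
e^2+\tfrac12ey+\tfrac12y^2=\bigl(e+\tfrac14y\bigr)^2+\tfrac7{16}y^2,
\end{align}
and take the maximum over the pairs.
Under the uncoupled equations $\dot e=-(e+y)/2$ and $\dot y=e$, the derivative of this quadratic form is $-1/2$ times the form.
So the norm decays like $e^{-t/4}$.
The coupling, which adds $y_{j+2}/8$ to $\dot y_{j+1}$, has operator norm at most
\begin{align}
\frac18\cdot\frac1{\sqrt2}\cdot\frac4{\sqrt7}<\frac3{20}.
\end{align}
Hence the maximum norm of the pairs decays at least like $e^{-t/10}$.

By \eqref{eq:two_linear}, each $d_j$ then tends to $0$ and $y_1$ converges, at the same rate and with absolute constants.
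The limit has $y_1=v_1=w_1$ and all other neurons equal to zero, so it is a multiple of $\gamma'(0)$.
Lemma \ref{lem:attraction} now applies.
\end{proof}

\section{A single time constant}
\label{s:one}

Lastly, we consider networks in which all neurons have the same time constant, so that slower twins are not available.

\begin{theorem}
\label{thm:one}
For all large $k$, some tanh network with at most $Ck^2$ neurons, all time constants equal to $1$ and weights bounded by $C$ has an $(\exp(-2^{k-2}),k^C)$-line attractor.
\end{theorem}

We again supply a neuron with its missing term, which is $\artanh u-u$ in terms of its output $u=\tanh y$.
We first express this term, to doubly exponential accuracy, through $O(k)$ squarings.
We then build a squaring module whose output has no linear response to its input.
Such modules can be wired together arbitrarily without losing stability.

\subsection{The logarithm as a quadratic system}

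For a vector $\eta$, we write $\eta^2$ for its coordinatewise square.

\begin{lemma}
\label{lem:agm}
For all large $k$, there are $n\leq Ck$, vectors $\bp,\bc\in\bR^n$ and a matrix $Q\in\bR^{n\times n}$, with all entries bounded by $C$, such that the following holds.
The equation
\begin{align}
\label{eq:quadratic}
\eta=u\bp+Q\eta^2
\end{align}
has a holomorphic solution on the disc $|u|\leq c/k$ with $|\eta(u)|\leq C|u|$.
For real $u$ in this disc,
\begin{align}
\bigl|\bc\cdot\eta(u)^2-(\artanh u-u)\bigr|\leq Ck\exp(-2^{k-1}).
\end{align}
\end{lemma}

\begin{proof}
For real $|u|\leq1/10$, consider the following computation:
\begin{align}
q_0&=e^{-2}\,\frac{1-u}{1+u},
&
q_j&=q_{j-1}^2,
\label{eq:phase1}
\\
(a_k,m_k)&=(1,2),
&
(a_{j-1},m_{j-1})&=\Bigl(\sqrt{a_j^2+q_j^2m_j^2},\ \sqrt{2a_jm_j}\Bigr),
\label{eq:phase2}
\\
(X_0,Y_0)&=(a_0^2,q_0^2m_0^2),
&
(X_j,Y_j)&=\Bigl(\tfrac12(X_{j-1}+Y_{j-1}),\ \sqrt{X_{j-1}Y_{j-1}}\Bigr).
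\label{eq:phase3}
\end{align}
In each line $1\leq j\leq k$.
The output is $g(u)\coloneqq\pi/(8X_k)-1$.

\step{1}{We have $|g(u)-\artanh u|\leq\varepsilon\coloneqq C\exp(-2^k)$.}
Put $t=8+8\artanh u\in[7,9]$, so that $q_j=\exp(-2^jt/4)\leq1/4$.
For $x>0$, define
\begin{align}
\alpha(x)\coloneqq\sum_{l\in\bZ}e^{-l^2x},
\qquad
\beta(x)\coloneqq\sum_{l\in\bZ+1/2}e^{-l^2x}.
\end{align}
We use the classical identities
\begin{align}
\label{eq:theta}
\alpha(x/2)^2=\alpha(x)^2+\beta(x)^2,
\qquad
\beta(x/2)^2=2\alpha(x)\beta(x),
\qquad
\alpha(x)^2=\frac\pi x\,\alpha(\pi^2/x)^2.
\end{align}
The first two follow by changing the summation variables $(l,l')$ to $\bigl(\frac{l+l'}2,\frac{l-l'}2\bigr)$, and the third is Poisson summation.

By \eqref{eq:theta}, the pairs $\bigl(\alpha(2^jt),\beta(2^jt)/q_j\bigr)$ satisfy the recursion in \eqref{eq:phase2}.
They lie in $[1,2]\times[2,3]$, and the $k$-th pair is within $C\exp(-2^k)$ of $(1,2)$.
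If we started \eqref{eq:phase2} from that exact pair, we would obtain $(X_j,Y_j)=2^{-j}\bigl(\alpha(2^{-j}t)^2,\beta(2^{-j}t)^2\bigr)$, and hence
\begin{align}
X_k=\frac\pi t\,\alpha(2^k\pi^2/t)^2=\frac\pi t\bigl(1+O(\exp(-2^k))\bigr).
\end{align}

Measure the distance between two positive pairs by the largest absolute logarithm of a ratio of corresponding entries.
For fixed $q_j$, the recursions in \eqref{eq:phase2} and \eqref{eq:phase3} are monotone and homogeneous of degree one, so they do not increase this distance.
The passage from $(a_0,m_0)$ to $(X_0,Y_0)$ doubles it.
Starting from $(1,2)$ therefore changes $X_k$ by a factor $1+O(\exp(-2^k))$, which proves the claim.
It also follows that all $a_j,m_j,X_j,Y_j$ lie in $[c,C]$, since $X_j$ and $Y_j$ lie between $X_0$ and $Y_0$.

\step{2}{We rewrite the computation in the form \eqref{eq:quadratic}.}
Expand each formula into a bounded number of gates, with $u$ as gate $0$.
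Every other gate is an affine function of at most two earlier gates, a product, a square root or a reciprocal.
All gate values are bounded, and the last two operations are applied only to numbers in $[c,C]$.
Write the value of gate $i$ as $A_i+\xi_i$, where $A_i$ is its value at $u=0$.
The product of gates $j$ and $l$, the square root of gate $j$, and the reciprocal of gate $j$ satisfy, respectively,
\begin{align}
\xi_i=A_l\xi_j+A_j\xi_l+\xi_j\xi_l,
\qquad
2A_i\xi_i=\xi_j-\xi_i^2,
\qquad
A_j\xi_i=-A_i\xi_j-\xi_i\xi_j.
\end{align}
Write each product as a difference of two squares, and give each square its own coordinate of $\eta$.
We obtain
\begin{align}
\label{eq:gates}
\xi=T\xi+u\,\mathbf e_0+E\eta^2,
\qquad
\eta=D\xi.
\end{align}
Here $T$ is strictly lower triangular, each row of $D$ has at most two nonzero entries, each column of $E$ has one, and all entries are bounded.

We claim that the entries of $(I-T)^{-1}$ are bounded.
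The $(i,j)$ entry is the derivative of gate $i$ with respect to a number added to the result of gate $j$.
A perturbation within one step of \eqref{eq:phase2} or \eqref{eq:phase3} has a bounded effect on the pair produced by that step.
By the distance estimate in Step 1, it then has a bounded effect on all later gates.
A perturbation of $q_i$ reaches $q_j$, for $j\geq i$, with derivative at most $2^{i-j}$.
Each $q_j$ enters just one step of \eqref{eq:phase2} or \eqref{eq:phase3}, so these effects have a bounded sum.
Only boundedly many gates come before $q_0$ or after the last pair, and the claim follows.

Solving \eqref{eq:gates} for $\xi$ and applying $D$ gives \eqref{eq:quadratic}, with bounded entries.
The row of the output gate gives
\begin{align}
\label{eq:output}
g(u)-g(0)=g'(0)u+\bc\cdot\eta^2,
\qquad
|\bc|\leq C.
\end{align}

\step{3}{We prove the lemma.}
For complex $|u|\leq c/k$, the right side of \eqref{eq:quadratic} is a contraction of a ball $|\eta|\leq C|u|$.
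This gives the holomorphic solution.
For real $u$ it equals $D\xi(u)$, because both are analytic, both vanish at $0$, and \eqref{eq:quadratic} determines their Taylor coefficients recursively.

Put $f=g-\artanh$.
By \eqref{eq:output}, the quantity to be bounded is $f(u)-f(0)-f'(0)u$, and its absolute value is at most $Cku^2$.
Taking $u=\sqrt\varepsilon$ and using $|f|\leq\varepsilon$, we get $|f'(0)|\leq Ck\sqrt\varepsilon$.
So the quantity is at most $2\varepsilon+Ck\sqrt\varepsilon$ on the whole interval.
\end{proof}

\subsection{A squaring module}

Let $\kappa=1/(10k^2)$.
A {\bf basic module} has a scalar input $s$ and neurons $z_1,\ldots,z_k,w_1,\ldots,w_k,o$.
With $S_j\coloneqq s+\tanh z_1+\cdots+\tanh z_j$, its equations are
\begin{align}
\begin{aligned}
\dot z_j&=-z_j+\tanh z_j+\kappa(s-\tanh w_j),
\\
\dot w_j&=-w_j+S_j,
\\
\dot o&=-o+S_k+\artanh\tfrac12.
\end{aligned}
\end{align}
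Its output is $\frac43(\tanh o-\frac12)$.
For $s=0$ it has the {\bf rest state} $z=w=0$, $o=\artanh\frac12$, with output $0$.
Let $J_0$ be the Jacobian at this state.

\begin{lemma}
\label{lem:module}
We have $|e^{tJ_0}|\leq k^Ce^{-\kappa t/4}$ for $k\geq2$ and $t\geq0$.
For a small constant input $s$, the equilibrium near the rest state has output
\begin{align}
\chi(s)+O\bigl(s^{3^k}\bigr),
\qquad
\chi(s)\coloneqq\frac s{1+s/2}.
\end{align}
\end{lemma}

\noindent
Here and below, $O(s^m)$ refers only to the order of vanishing of an analytic germ at $s=0$.

\begin{proof}
The linearized equations for $z$ and $w$ are $\dot z=-\kappa w$ and $\dot w=-w+Uz$, where $U$ is the lower triangular matrix of ones.
We have $\|U\|\leq k$ and $x\cdot Ux\geq\|x\|^2/2$ for all $x$.
Put $v=-\kappa w$ and $p=z+v$.
Then $\dot p=-\kappa U(p-v)$ and $\dot v=-v-\kappa U(p-v)$, so
\begin{align}
\tfrac12\tfrac d{dt}\bigl(\|p\|^2+\|v\|^2\bigr)
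&\leq-\tfrac\kappa2\|p\|^2+2\kappa k\|p\|\|v\|-(1-\kappa k)\|v\|^2
\\
&\leq-\tfrac\kappa4\bigl(\|p\|^2+\|v\|^2\bigr).
\nonumber
\end{align}
The neuron $o$ relaxes at rate $1$ and does not feed back.
This proves the first claim.
In particular $J_0$ is invertible, so the equilibrium is analytic in $s$.

At equilibrium, $w_j=S_j$.
Put $\rho_j=s-\tanh S_j$.
Then $\kappa\rho_j=z_j-\tanh z_j$ for $j\geq1$, and
\begin{align}
\rho_{j-1}=\rho_j+\tanh(S_{j-1}+\tanh z_j)-\tanh S_{j-1}=z_j\,(1+O(s)).
\end{align}
So the order of vanishing of $\rho_j$ is three times that of $\rho_{j-1}$.
Since $\rho_0=s-\tanh s$, we get $S_k=\artanh s+O(s^{3^k})$.
Finally, $\tanh(\artanh s+\artanh\frac12)=\frac12+\frac34\chi(s)$.
\end{proof}

A {\bf squaring module} with input $s$ consists of three basic modules.
The first two have inputs $s$ and $-s$.
The input of the third is $-\frac12$ times the sum of their outputs, and the output of the squaring module is twice the output of the third.
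A direct calculation gives
\begin{align}
2\chi\Bigl(-\tfrac12\bigl(\chi(s)+\chi(-s)\bigr)\Bigr)=s^2,
\end{align}
so the equilibrium output is $s^2+O(s^{3^k})$.

\subsection{The network}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Take $n,\bp,\bc,Q$ from Lemma \ref{lem:agm}.
The network consists of one neuron $y$, which we list first, and $n$ squaring modules.
Let $Z\in\bR^n$ be the vector of their outputs.
We define their inputs $\tilde\eta$ and the equation of $y$ by
\begin{align}
\tilde\eta=(\tanh y)\,\bp+QZ,
\qquad
\dot y=-y+\tanh y+\bc\cdot Z.
\end{align}
Each $Z_i$ is an affine function of the tanh of a single neuron.
So this is a tanh network with at most $Ck^2$ neurons and bounded weights.
It has an equilibrium $x^\circ$ at which $y=0$ and all modules are at rest.
Let $J$ be the Jacobian there.

\step{1}{Every solution of $\dot z=Jz$ tends to a point of a fixed line, and \eqref{eq:linear_decay} holds with $\Lambda=k^C$.}
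Let $x_i^+,x_i^-,x_i^*$ be the deviations from rest of the three basic modules in the $i$-th squaring module.
The first two receive opposite inputs.
In the linearization, the sum $x_i^++x_i^-$ therefore evolves by $J_0$ with no input.
The vector $x_i^*$ evolves by $J_0$ and is driven only by this sum.
The derivative $\dot y=\bc\cdot Z$ depends only on the vectors $x_j^*$.
Finally, $x_i^+-x_i^-$ evolves by $J_0$ and is driven by $y$ and the $x_j^*$.

Thus $J$ is block triangular with four levels, and the couplings between levels have norm at most $k^C$.
Apply Lemma \ref{lem:module} and variation of constants, one level at a time.
The first two levels tend to $0$, the coordinate $y$ converges, and the last level converges to a linear function of $y(\infty)$.
All rates are at least $k^{-C}$ and all constants are at most $k^C$.
The possible limits form the line $\ker J$.

\step{2}{We construct the slow curve.}
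Deleting the row and column of $y$ from $J$ leaves a block triangular matrix with three levels and diagonal blocks $J_0$.
By Lemma \ref{lem:module} we have $|J_0^{-1}|\leq k^C$, so this matrix has an inverse of norm at most $k^C$.
The first and second derivatives of $F$ are bounded by $k^C$ on the complex polydisc $|x-x^\circ|\leq1$.
The contraction mapping theorem therefore gives a radius $r_1=k^{-C}$ and a holomorphic curve $\gamma$ on $|s|\leq r_1$ such that
\begin{align}
\gamma(0)=x^\circ,
\qquad
|\gamma(s)-x^\circ|\leq1,
\qquad
\gamma_1(s)=s,
\qquad
F_i(\gamma(s))=0\quad(i\neq1).
\end{align}
We take $r_1$ small enough that $u=\tanh s$ lies in the disc of Lemma \ref{lem:agm}.
By Cauchy's estimates, $|\gamma'|,|\gamma''|\leq k^C$ for $|s|\leq r_1/2$.

\step{3}{We bound the drift and prove the theorem.}
Along $\gamma$ every module is at equilibrium.
So $Z=\tilde\eta^2+O(s^{3^k})$, and hence
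\begin{align}
\tilde\eta=u\bp+Q\tilde\eta^2+O\bigl(s^{3^k}\bigr).
\end{align}
Comparing Taylor coefficients recursively with \eqref{eq:quadratic}, we find that $Z-\eta(u)^2$ vanishes to order at least $3^k$.
This function is holomorphic and bounded by $C$ for $|s|\leq r_1$.
By the Schwarz lemma, it is at most $C2^{-3^k}$ for $|s|\leq r_1/2$.
For real $s$ in this range we have $s=\artanh u$, so Lemma \ref{lem:agm} gives
\begin{align}
|F(\gamma(s))|=|-s+u+\bc\cdot Z|
\leq Ck\,2^{-3^k}+Ck\exp(-2^{k-1})
\leq\exp(-2^{k-2})
\end{align}
for large $k$.
Moreover $F(\gamma(s))=O(s^2)$, so $\gamma'(0)$ spans $\ker J$.
All hypotheses of Lemma \ref{lem:attraction} hold with $\Lambda=k^C$.
\end{proof}

\section{Conclusion}

We have seen that saturation keeps a finite network from being a perfect analog memory, but only by a doubly exponentially small amount.
With bounded weights, $O(\log\log T)$ neurons with two time constants can hold an analog value to accuracy $1/T$ for time $T$.
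With one time constant, $O((\log\log T)^2)$ neurons suffice.
Conversely, a drift of $1/T$ over a fixed range requires $\Omega((\log\log T)^{1/5})$ units, in tanh networks, GRUs and LSTMs alike.

Our constructions assume exact weights and no ongoing noise, so they do not address the fine-tuning problem discussed in \cite{sagodi}.
They produce line attractors, while the lower bound applies to rings and to any other connected set.

\begin{openquestion}
Is $\log\log(1/\delta_N)$ linear in $N$?
Can the drift be doubly exponentially small when $W$ is symmetric?
\end{openquestion}

\subsubsection*{Broader Impacts}

These results are theoretical.
They may help in interpreting drift measured in trained or biological networks, because they show that a small number of smooth neurons is not by itself a reason for appreciable drift.

\appendix

\section{Networks of rank one}

In this appendix, we show that the classical design is limited to singly exponential accuracy.

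\begin{proposition}
Let $B\geq2$ and $0<r\leq1$.
Suppose that $W$ has rank one and entries bounded by $B$.
Then every connected set $\Gamma$ of diameter at least $r$ has $\drift(\Gamma)\geq(r/(NB))^{CN^3B}$.
\end{proposition}

\begin{proof}
Write $W=ma^T$ with $|m|=1$ and $|a|\leq B$.
We may assume that $\delta=\drift(\Gamma)\leq r/4$.

\step{1}{We reduce to an entire function of one variable.}
For $x\in\Gamma$, put $\lambda=a\cdot\tanh x$, so that $|x-b-\lambda m|\leq\delta$.
Then $\lambda$ ranges over an interval of length at least $r/2$.
On this interval, $f(\lambda)\coloneqq-\lambda+a\cdot\tanh(b+\lambda m)$ satisfies $|f|\leq NB\delta$.
Choose a subinterval $[\lambda_0,\lambda_0+r/4]$, and put
\begin{align}
u_j=\tanh(b_j+\lambda_0m_j),
\qquad
D_j(z)=\cosh(m_jz)+u_j\sinh(m_jz).
\end{align}
By \eqref{eq:increments},
\begin{align}
\psi(z)\coloneqq f(\lambda_0+z)-f(\lambda_0)
=-z+\sum_ja_j(1-u_j^2)\frac{\sinh(m_jz)}{D_j(z)}.
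\end{align}
The function $E=\psi\prod_jD_j$ is entire, and $|E(z)|\leq(|z|+NB)e^{N|z|}$.
On $[0,r/4]$ we have $|E|\leq2NBe^N\delta$.

\step{2}{For $T_0=CN^2B$, there is $T\in[T_0,2T_0]$ with $|E(iT)|\geq(c/N)^N$.}
Let $0<\varepsilon<1/2$.
For each $j$, the fraction of $T\in[T_0,2T_0]$ with $|\cos(m_jT)|<\varepsilon$ is at most $C\varepsilon$.
Indeed, there are no such $T$ if $|m_j|T_0\leq1/2$, and otherwise $m_jT$ ranges over an interval of length at least $1/2$.
So some $T$ satisfies $|D_j(iT)|\geq|\cos(m_jT)|\geq c/N$ for all $j$, with $c$ independent of $T_0$.
For this $T$ we have $|\psi(iT)|\geq T_0-N^2B/c\geq1$, if the constant in $T_0$ is large enough.

\step{3}{We prove the proposition.}
Interpolate $E$ at $n$ equally spaced nodes spanning $[0,r/4]$.
By Lagrange's formula, the interpolating polynomial has absolute value at most $(CT_0/r)^n\cdot2NBe^N\delta$ at $iT$.
By Hermite's remainder formula on the circle $|z|=10T_0$, it differs from $E(iT)$ by at most $CT_0e^{10NT_0}3^{-n}$.
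For $n=\lceil CNT_0\rceil$, this remainder is less than half of the lower bound in Step 2.
Solving for $\delta$ gives the claim.
\end{proof}

\end{document}
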